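\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\proofpart}[1]{\begin{flushleft}\underline{\it #1}\end{flushleft}}

\title{\LARGE \bf Global Event-Triggered Nash Equilibrium Seeking in Scalar
Concave Duopoly Games: Cournot Cycles Are the Only Obstruction
to Arbitrary Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a global theory of event-triggered Nash equilibrium seeking for
two players with scalar actions in compact intervals. The payoffs are only assumed
to be twice continuously differentiable, with negative second derivative in the
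player's own action. The game may be nonmonotone and may have many equilibria. The
triggers have a relative threshold and a small offset. We first show that every
such game has an explicit positive threshold, independent of the gains, below which
play converges practically to the Nash set from every initial condition. We then
characterize the games in which the players can choose their gains, their
thresholds below one, and any event times compatible with these thresholds, with an
accuracy that is uniform over all such choices. They are exactly the games whose
composite best response has no orbit of period two. We prove that they are also
exactly the games with a smooth potential that increases whenever a player moves
toward her best response. The proofs use Green's theorem and a surgery on
rectilinear cycles. Both convergence results carry over to a model-free extremum
seeking loop, with a dwell time that does not depend on the dither frequency.
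\end{abstract}

\section{INTRODUCTION}

Noncooperative game theory describes decision makers who cannot make binding
agreements, and its central prediction is the Nash equilibrium \cite{BO}. Whether
players can reach an equilibrium by simple adjustments has been asked since
Cournot's study of the duopoly. Best-response iterations converge under contraction
conditions \cite{LB}, but they can be chaotic already with two scalar actions
\cite{Rand,Kopel}. Extremum seeking (ES) allows players to look for an equilibrium
using only measurements of their own payoffs \cite{FKB}.

When actions are sent over a network, event-triggered control (ETC) saves
transmissions by holding an input until it has become too inaccurate \cite{Tab}.
Rodrigues, Oliveira, Krsti\'c and Ba\c{s}ar \cite{ROKB} combined ETC with
model-free Nash equilibrium seeking (NES). Each player holds a gradient estimate
until its relative error exceeds a threshold $\sigma_i$. Their analysis is local
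and concerns quadratic duopolies. It was extended, again locally, to diagonally
dominant quadratic games with $N$ players \cite{ROKB2}. A local analysis without
averaging is available for a single quadratic map \cite{ROKJ}.

The bound on the thresholds in \cite{ROKB} is computed from both payoffs and both
gains. A noncooperative player knows neither payoff and has no say in her rival's
tuning. This raises two questions. Which duopolies can be solved by independently
triggered players? In which of them do the gains and thresholds not matter at all?

Partial answers are known for other adjustment processes. Bendixson's criterion
excludes closed orbits of continuously updated gradient play in concave duopolies;
see \cite{CM} on the stability of such dynamics. By Coppel's theorem \cite{Coppel},
alternating best responses on compact intervals always converge if and only if
their composition has no orbit of period two. If the equilibrium is also unique,
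this amounts to dominance solvability \cite{Moulin}, which forces a large class of
learning processes to converge \cite{MR}. Potentials give another route to
convergence \cite{MS,Voor,Kuk}, and are known to exist for monotone reaction curves
\cite{DHZ}. These results do not settle what happens under triggering errors when
the reaction curves are nonmonotone and cross several times.

We answer both questions for smooth, strongly concave duopolies with scalar actions
in compact intervals, using triggers with a small offset. Theorem~\ref{thm:all}
shows that \emph{every} such game is solved, globally and to any prescribed
accuracy, below an explicit threshold that does not involve the gains.
Theorem~\ref{thm:iff} shows that all gains, all thresholds below one and all
compatible event times work, with uniform accuracy, if and only if there is no
Cournot cycle. Its core is a structural fact: a duopoly of this class without a
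Cournot cycle has the same best responses as a smooth game with identical,
single-peaked payoffs. This is a counterpart, for reaction curves, of the
four-cycle test for exact potentials in \cite{MS}. Theorem~\ref{thm:es} transfers
both convergence results to the dithered, model-free loop and excludes Zeno
behavior in that loop.

\section{Duopoly Game with Concave Payoffs: General Formulation}

Player P$i$, $i=1,2$, chooses $\theta_i$ in a compact interval $\Theta_i$ of
positive length and receives $J_i(\theta)$. Let $\Theta=\Theta_1\times\Theta_2$ and
\[
G_i=\frac{\partial J_i}{\partial\theta_i}\,,\qquad
H_{ij}=\frac{\partial G_i}{\partial\theta_j}\,.
\]

\begin{assumption}\label{ass}
The payoffs are $C^2$ on a neighborhood of $\Theta$, and $H_{11},H_{22}<0$ on
$\Theta$.
\end{assumption}

Fix $\mu,L,\Gamma>0$ with $H_{ii}\le-\mu$, $|H_{ij}|\le L$ and $|G_i|\le\Gamma$ on
$\Theta$. The best responses $b_1:\Theta_2\to\Theta_1$ and
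$b_2:\Theta_1\to\Theta_2$ are single-valued and Lipschitz. Define the residuals
\[
r_1(\theta)=b_1(\theta_2)-\theta_1\,,\qquad r_2(\theta)=b_2(\theta_1)-\theta_2\,.
\]
The Nash set $\mathcal{E}=\{\theta\in\Theta:r(\theta)=0\}$ is nonempty and compact.
If $r_i>0$, then $G_i\ge0$ at the best response, so $G_i(\theta)\ge\mu r_i$. The
case $r_i<0$ is symmetric. Hence
\begin{equation}\label{eq:sign}
r_i\ne0\ \Longrightarrow\ \sgn G_i=\sgn r_i\ \text{ and }\ |G_i|\ge\mu|r_i|\,.
\end{equation}

Our results involve two objects attached to the game. The first is the number
\begin{equation}\label{eq:sstar}
\sigma^*=\sup_{\lambda>0}\frac{1}{\sqrt{1+\Phi_\lambda^2}}\,,\quad
\Phi_\lambda=\max_{\Theta}
\frac{|H_{12}-\lambda H_{21}|}{2\sqrt{\lambda H_{11}H_{22}}}\,,
\end{equation}
which always lies in $(0,1]$. The second is the map $f=b_1\circ b_2$ of $\Theta_1$
into itself. A \emph{Cournot cycle} is a pair $x<x'$ with $f(x)=x'$ and $f(x')=x$.
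An \emph{overshooting pair} is a pair $x<x'$ with
\begin{equation}\label{eq:pair}
f(x)\ge x'\,,\qquad f(x')\le x\,.
\end{equation}
It is \emph{strict} if both inequalities are strict. The following fact is standard
in interval dynamics, cf.\ \cite{Coppel}.

\begin{lemma}\label{lem:pair}
An overshooting pair exists if and only if a Cournot cycle exists.
\end{lemma}

\textit{Proof:} A Cournot cycle is an overshooting pair. Conversely,
\eqref{eq:pair} gives $w\in[x,x')$ with $f(w)=x'$, so that $f^2(w)\le w<f(w)$. Let
$c$ be the largest fixed point of $f^2$ in $[\min\Theta_1,w]$. Suppose $f(c)=c$.
Then $c<w$, and $f^2(s)<s<f(s)$ on $(c,w]$. For $s$ slightly above $c$ we have
$f(s)\in(s,w]$, hence $f^2(s)>f(s)>s$, a contradiction. So $c$ has period two.
\hfill$\square$

\subsection{Continuous-Time Extremum Seeking}

Player P$i$ keeps an estimate $\hat\theta_i\in\Theta_i$, plays
$\theta_i=\hat\theta_i+S_i$, and measures only $y_i(t)=J_i(\theta(t))$. As in
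\cite{FKB,ROKB}, she uses the signals
\[
S_i(t)=a\sin(\omega_i'\omega t)\,,\qquad
M_i(t)=\frac{2}{a}\sin(\omega_i'\omega t)\,.
\]
Here $\omega_1'\ne\omega_2'$ are positive integers, and $a>0$ is small enough for
$\theta$ to stay in a fixed compact rectangle on which the payoffs are $C^2$. With
$T=2\pi/\omega$, her gradient estimate is the moving average (cf.\ \cite{HWN})
\begin{equation}\label{eq:Ghat}
\hat G_i(t)=\frac1T\int_{t-T}^{t}M_i(s)y_i(s)\,ds\,.
\end{equation}
To initialize the filter, $\hat\theta$ is held constant on $[-T,0]$.

\subsection{Emulation of the Continuous-Time Design}

The continuous-time law $d\hat\theta_i/dt=K_i\hat G_i$, with a private gain
$K_i>0$, is emulated with a piecewise constant signal $h_i$ and a saturating
integrator:
\begin{equation}\label{eq:int}
\frac{d\hat\theta_i}{dt}=
\begin{cases}
0\,, & \hat\theta_i\in\partial\Theta_i\text{ and $h_i$ points outward},\\
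K_ih_i\,, & \text{otherwise}.
\end{cases}
\end{equation}

\section{Distributed Event-Triggered Actions}

Each player has a private threshold $\sigma_i\in[0,1)$. We also use an offset
$\varepsilon>0$, as is common in ETC \cite{DH,ROKJ}.

\begin{definition}[Static Triggering with Offset]\label{def:trig}
The controller of P$i$ has two components:
\begin{enumerate}
\item The event times $t_0^i=0$ and
\begin{multline*}
t^i_{\kappa+1}=\inf\big\{t>t^i_\kappa:\ |\hat G_i(t^i_\kappa)-\hat G_i(t)|\\
>\max\{\sigma_i|\hat G_i(t)|,\varepsilon\}\big\}\,,
\end{multline*}
where $\inf\emptyset=\infty$.
\item The input $h_i(t)=\hat G_i(t^i_\kappa)$ to \eqref{eq:int}, for
$t\in[t^i_\kappa,t^i_{\kappa+1})$.
\end{enumerate}
\end{definition}

Apart from the saturation, this differs from the rule of \cite{ROKB} by the filter
\eqref{eq:Ghat} and the offset. Some change is needed. The unfiltered signal
$M_iy_i$ vanishes at $t=0$. If $y_i(0)\ne0$, a purely relative condition with
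$\sigma_i<1$ is therefore violated at all small $t>0$, which gives $t_1^i=t_0^i$.

\section{Closed-Loop System}

\subsection{Separation of Time Scales}

If $|d\hat\theta_j/dt|\le U$ on $[t-T,t]$ for $j=1,2$, then
\begin{equation}\label{eq:est}
|\hat G_i(t)-G_i(\hat\theta(t))|\le C_0\Big(a+\frac{U}{a\omega}\Big)\,,
\end{equation}
where $C_0$ depends only on the game. Indeed, for $s\in[t-T,t]$,
\[
y_i(s)=J_i(\hat\theta(t))+\nabla J_i(\hat\theta(t))\cdot S(s)
+\mathcal{O}(a^2+UT)\,.
\]
Over one period, $M_i$ has mean zero and $M_iS_j$ has mean $\delta_{ij}$. Since
$|M_i|\le2/a$, \eqref{eq:est} follows. This estimate takes the place of an
averaging theorem.

\subsection{Average Closed-Loop System}

The average system uses $G_i(\hat\theta)$ in place of $\hat G_i$. As in emulation
arguments \cite{Tab,ROKB}, we keep only the inequality that the trigger enforces.

\begin{definition}[Admissible Trajectories]\label{def:adm}
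Given gains, thresholds and $\varepsilon\ge0$, a solution
$\hat\theta:[0,\infty)\to\Theta$ of \eqref{eq:int} is
\emph{$\varepsilon$-admissible} if, for $i=1,2$:
\begin{enumerate}
\item $h_i$ is piecewise constant, with finitely many updates on bounded time
intervals.
\item For all $t\ge0$,
\begin{equation}\label{eq:adm}
|h_i(t)-G_i(\hat\theta(t))|\le\max\{\sigma_i|G_i(\hat\theta(t))|,\varepsilon\}\,.
\end{equation}
\end{enumerate}
It is \emph{exactly sampled} if, in addition, each $h_i$ holds the value of $G_i$
at the latest event of P$i$. It is \emph{$\delta$-convergent} if
$\dist(\hat\theta(t),\mathcal{E})\le\delta$ for all large $t$.
\end{definition}

Events may thus occur before the threshold is reached, as they do in self-triggered
implementations or with time-outs. Admissible trajectories are polygonal, and
$|h_i|\le2\Gamma+\varepsilon$. If $|G_i|>\varepsilon$, then $h_i$ has the sign of
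$G_i$. With \eqref{eq:sign}, this gives
\begin{equation}\label{eq:move}
|r_i|>\varepsilon/\mu\ \Longrightarrow\
\frac{d\hat\theta_i}{dt}=K_ih_i\ \text{ and }\ h_ir_i>0\,.
\end{equation}

\section{Stability Analysis}

The first theorem applies to every game in our class.

\begin{theorem}\label{thm:all}
Let Assumption~\ref{ass} hold, let $K_1,K_2>0$ be arbitrary, and let
$\bar\sigma=\max\{\sigma_1,\sigma_2\}<\sigma^*$. There is a constant $C$ such that
every $\varepsilon$-admissible trajectory satisfies
\begin{equation}\label{eq:rate}
\frac1t\int_0^t\|r(\hat\theta(s))\|^2ds\le C\Big(\frac1t+\varepsilon^2\Big)\,,
\quad t>0\,.
\end{equation}
Moreover, for every $\delta>0$ there is $\varepsilon>0$ such that every
$\varepsilon$-admissible trajectory is $\delta$-convergent. Both $C$ and this
$\varepsilon$ may depend on the game, the gains and the thresholds.
\end{theorem}

\textit{Proof:} There are three parts: an inequality for closed polygons, the
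construction of a Lyapunov function, and convergence.

\proofpart{A. An Inequality for Closed Polygons}

Choose $\lambda$ such that $\Phi=\Phi_\lambda$ satisfies
$\bar\sigma\sqrt{1+\Phi^2}<1$. With $\lambda_1=1$ and $\lambda_2=\lambda$, put
\[
\xi_i=\sqrt{\lambda_i/K_i}\,\hat\theta_i\,,\quad
g_i=\sqrt{\lambda_iK_i}\,G_i\,,\quad p_i=\sqrt{\lambda_iK_i}\,h_i\,.
\]
Let $X$ be the rectangle $\Theta$ in these coordinates. Away from saturation,
$d\xi_i/dt=p_i$. As a vector field on $X$, $g$ satisfies
\begin{align*}
\dive g&=K_1H_{11}+K_2H_{22}\,,\\
\curl g&=\sqrt{K_1K_2/\lambda}\,(\lambda H_{21}-H_{12})\,.
\end{align*}
By \eqref{eq:sstar} and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:curl}
|\curl g|\le-\Phi\dive g\,.
\end{equation}

For a directed segment $s\subset X$ with unit tangent $\mathbf t$, define
\[
A(s)=\int_s(g\cdot\mathbf t+\Phi\psi)\,dl\,,\quad
\psi=\begin{cases}\min\{g\cdot\mathbf n,0\}\,,& s\subset\partial X,\\
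-|g\cdot\mathbf t^{\perp}|\,,&\text{otherwise},\end{cases}
\]
where $\mathbf n$ is the outer normal of $X$. This quantity is additive under
subdivision, so it extends to polygonal paths. We claim that
\begin{equation}\label{eq:closed}
A(\mathcal C)\le0\quad\text{for every closed polygonal path }\mathcal C\subset X\,.
\end{equation}

Subdivide $\mathcal C$ until any two of its segments either coincide as sets or
meet at most in an endpoint. It is then a closed walk in a finite plane graph, so
it decomposes into simple closed polygons and pairs of opposite segments. Such a
pair contributes at most zero, since the terms $g\cdot\mathbf t$ cancel and
$\psi\le0$.

Now let a simple closed polygon bound a region $D\subset X$ with outer normal
$\mathbf n_D$. On $\partial X$ we have $\mathbf n_D=\mathbf n$, so
$\psi\le g\cdot\mathbf n_D$ on every side. By Green's theorem and \eqref{eq:curl},
this polygon contributes at most
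\[
\iint_D\big(|\curl g|+\Phi\dive g\big)\le0\,,
\]
in either orientation. This proves \eqref{eq:closed}.

\proofpart{B. Construction of a Lyapunov Function}

Following the construction of storage functions in \cite{Willems}, let $V(\xi)$ be
the supremum of $A$ over polygonal paths from a fixed base point to $\xi$. Closing
such a path with a straight segment and using \eqref{eq:closed} shows that $V$ is
finite. By concatenation,
\begin{equation}\label{eq:Vpath}
V(\xi')-V(\xi)\ge A(\mathcal C)
\end{equation}
for every polygonal path $\mathcal C$ from $\xi$ to $\xi'$. Applying this to the
straight segment in both directions gives
\begin{equation}\label{eq:Vlip}
|V(\xi')-V(\xi)|\le(1+\Phi)\,\|\xi'-\xi\|\max_{[\xi,\xi']}\|g\|\,.
\end{equation}

Consider an admissible trajectory on a time interval where $h$ and the velocity
$v=d\xi/dt$ are constant. There $A$ accumulates at the rate
$\ell=g\cdot v+\Phi\psi\|v\|$, with $\ell=0$ if $v=0$. Put
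$\varepsilon'=\varepsilon\max_i\sqrt{\lambda_iK_i}$. There are three cases.

\emph{1) The trajectory moves, but not along $\partial X$.} Then $v=p=g+e$ with
$\|e\|\le\bar\sigma\|g\|+2\varepsilon'$, and
\begin{align*}
\ell&=\|g\|^2+g\cdot e-\Phi|g\cdot e^\perp|\\
&\ge\big(1-\bar\sigma\sqrt{1+\Phi^2}\big)\|g\|^2
-2\varepsilon'\sqrt{1+\Phi^2}\,\|g\|\,.
\end{align*}

\emph{2) The trajectory moves along $\partial X$,} say with $v_1=0$. Then $p_1$
does not point inward, so $g\cdot\mathbf n\ge-\varepsilon'$. Also
$|r_1|\le\varepsilon/\mu$ by \eqref{eq:move}. We get
\begin{align*}
\ell&\ge g_2p_2-\Phi\varepsilon'|p_2|\\
&\ge(1-\bar\sigma)g_2^2-\varepsilon'|g_2|-\Phi\varepsilon'(2|g_2|+\varepsilon')\,.
\end{align*}

\emph{3) The trajectory stands still.} Then $\ell=0$, and
$|r_1|,|r_2|\le\varepsilon/\mu$ by \eqref{eq:move}.

In each case, Young's inequality and \eqref{eq:sign} give
$\ell\ge c_1\|r\|^2-c_2\varepsilon^2$, with $c_1,c_2>0$ independent of
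$\varepsilon$ and of the trajectory. Regard $V$ as a function on $\Theta$. By
\eqref{eq:Vpath}, for $t_1\le t_2$,
\begin{equation}\label{eq:diss}
V(\hat\theta(t_2))-V(\hat\theta(t_1))\ge
\int_{t_1}^{t_2}\big(c_1\|r\|^2-c_2\varepsilon^2\big)\,dt\,.
\end{equation}
Since $V$ is bounded, \eqref{eq:rate} follows.

\proofpart{C. Convergence}

We first show that $V(\mathcal E)$ has measure zero. Each side of $\Theta$ contains
at most one equilibrium, and $g=0$ at interior equilibria. Split $\Theta_1$ into
$n$ equal intervals. Since $b_2$ is Lipschitz, the interior equilibria above one
interval lie within $\mathcal O(1/n)$ of each other. By \eqref{eq:Vlip}, their
values of $V$ differ by $\mathcal O(1/n^2)$. So $V(\mathcal E)$ has measure
$\mathcal O(1/n)$ for every $n$.

We finish with a level-crossing argument of a standard type \cite{Ben}. Take
$\varepsilon\le1$, so that $\|d\hat\theta/dt\|\le U$ for a fixed $U$. Let $m>0$ be
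a lower bound for $\|r\|$ on the set where $\dist(\cdot,\mathcal E)\ge\delta/2$,
and require $c_2\varepsilon^2\le c_1m^2/2$. If
$\dist(\hat\theta(t),\mathcal E)>\delta$, then by \eqref{eq:diss} $V$ gains at
least $\Delta=c_1m^2\delta/(4U)$ during $[t,t+\delta/(2U)]$.

Choose a finite set $\Lambda\subset\mathbb R\setminus V(\mathcal E)$ that meets
every open interval of length $\Delta$ contained in $V(\Theta)$. The compact set
$V^{-1}(\Lambda)$ misses $\mathcal E$, so $c_1\|r\|^2>c_2\varepsilon^2$ on it when
$\varepsilon$ is small. Then $V(\hat\theta(t))$ is strictly increasing near every
time at which it lies in $\Lambda$. It therefore takes each value in $\Lambda$ at
most once. Hence only finitely many disjoint time intervals can carry a gain of
$\Delta$, and the trajectory is $\delta$-convergent. \hfill$\square$

\medskip
The next theorem, our main result, identifies the games in which the restriction
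$\bar\sigma<\sigma^*$ can be dropped.

\begin{theorem}\label{thm:iff}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}
\item[(i)] The game has no Cournot cycle.
\item[(ii)] There is $P\in C^\infty(\mathbb R^2)$ such that, on $\Theta$,
\[
\sgn\frac{\partial P}{\partial\theta_i}=\sgn r_i\,,\qquad i=1,2\,.
\]
\item[(iii)] For every $\delta>0$ there is $\varepsilon>0$ such that, for all
$K_1,K_2>0$ and all $\sigma_1,\sigma_2\in[0,1)$, every $\varepsilon$-admissible
trajectory is $\delta$-convergent.
\item[(iv)] Statement (iii) holds for exactly sampled trajectories.
\end{enumerate}
If there is a strict overshooting pair, then there are $\delta>0$ and fixed gains
and thresholds such that, for every $\varepsilon>0$, some exactly sampled
$\varepsilon$-admissible trajectory is not $\delta$-convergent.
\end{theorem}

\textit{Proof:} Clearly (iii) implies (iv). Also (ii) implies (i), because $P$
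would increase strictly at each of the four best responses that make up a Cournot
cycle. Parts A and B below show that (i) implies (ii), and Part C that (i) implies
(iii). Part D shows that (iv) implies (i) and proves the last assertion.

\proofpart{A. Reduction of Cycles to Rectangles}

Let $s\subset\Theta$ be a directed segment of length $|s|>0$, parallel to the
$i$-th axis, with direction $d\in\{-1,1\}$. Its \emph{reach} $R(s)$ is the value of
$d\,r_i$ at its initial point. Call $s$ an \emph{$\eta$-move} if $d\,r_i\ge-\eta$
at its final point. Thus the mover passes her best response by at most $\eta$.
Since $d\,r_i$ decreases at unit rate along $s$, this is equivalent to
\begin{equation}\label{eq:reach}
|s|\le R(s)+\eta\,.
\end{equation}
Subsegments of an $\eta$-move are $\eta$-moves. So are its \emph{backward}
prolongations inside $\Theta$.

\smallskip
\emph{Claim. Assume (i). For every $\delta>0$ there is $\eta\in(0,\delta)$ such
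that no closed path made of finitely many $\eta$-moves contains a move of reach at
least $\delta$.}
\smallskip

Suppose that such a path exists for some $\eta<\delta$. We first turn it into a
rectangle. The horizontal and vertical lines through its vertices form a finite
grid, in which the path is a closed walk. The first grid arc of the given move has
reach at least $\delta>\eta$, so its reversal is not an $\eta$-move. This arc
therefore lies on a simple closed grid polygon whose arcs are $\eta$-moves. The
sides of this polygon, that is, its maximal straight portions, are $\eta$-moves,
and one of them has reach at least $\delta$.

Among all simple closed grid polygons with these two properties, take one of least
area. Let $s_0$ be a side of largest reach. Let $s_1,s_2,s_3$ be the preceding
sides, so that they are traversed in the order $s_3,s_2,s_1,s_0$.

The initial vertices of $s_0$, $s_1$ and $s_2$ are convex. To see this, suppose
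that the initial vertex $v$ of $s_k$, $k\le2$, has interior angle $3\pi/2$. The
backward prolongation of $s_k$ then enters the interior of the polygon. Let $w$ be
the first point at which it meets the polygon again. The point $w$ is on none of
$s_k,\dots,s_0$. Indeed, the side after $s_k$ meets the line of $s_k$ only at the
final point of $s_k$, and the side after that lies on a different, parallel line.
Follow the polygon from $v$ to $w$ and return along the prolongation. The result is
a simple closed grid polygon of $\eta$-moves. It contains $s_0$ and has smaller
area, a contradiction.

Hence the three turns from $s_3$ to $s_0$ have the same orientation. Complete $s_2$
and $s_1$ to a directed rectangle, which lies in $\Theta$. Its third side has the
initial point and the direction of $s_0$, and its length is
\[
|s_2|\le R(s_2)+\eta\le R(s_0)+\eta\,.
\]
By \eqref{eq:reach} it is an $\eta$-move. The fourth side has the final point and
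the direction of $s_3$, so it is an $\eta$-move as well. We have found a rectangle
of $\eta$-moves with a corner at which $\|r\|\ge\delta$.

If the Claim fails, such rectangles exist for a sequence $\eta\to0$. Pass to a
convergent subsequence with a common orientation. Reversing the $\theta_2$-axis
does not change $f$, so we may take the orientation to be counterclockwise. The
limit $[x,x']\times[y,y']$ has a corner outside $\mathcal E$, and
\[
b_1(y)\ge x',\quad b_2(x')\ge y',\quad b_1(y')\le x,\quad b_2(x)\le y\,.
\]
If $x=x'$ or $y=y'$, these inequalities make the rectangle a single point of
$\mathcal E$, which is excluded. So $x<x'$ and $y<y'$. The intermediate value
theorem gives $u<u'$ in $[x,x']$ with $b_2(u)=y$ and $b_2(u')=y'$. Then
$f(u)\ge x'\ge u'$ and $f(u')\le x\le u$. By Lemma~\ref{lem:pair} this contradicts
(i), and the Claim is proved.

\proofpart{B. Construction of the Potential}

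Assume (i). For each $\delta>0$ we construct $\gamma\in(0,\delta)$ and a smooth
function $W_\delta$, with all derivatives bounded, such that on $\Theta$
\begin{equation}\label{eq:W}
\begin{aligned}
r_i\,\partial_iW_\delta&\ge0&&\text{everywhere},\\
\partial_iW_\delta&=0&&\text{where }|r_i|\le\gamma,\\
r_i\,\partial_iW_\delta&>0&&\text{where }|r_i|\ge\delta .
\end{aligned}
\end{equation}
As in Conley's construction of Lyapunov functions \cite{Conley}, we add up
functions attached to forward invariant sets.

Let $\eta<\delta/2$ be given by the Claim for $\delta/2$, and put $\gamma=\eta/4$.
Choose $\zeta\in(0,\eta)$ such that each $r_j$ changes by at most $\eta/4$ between
points of $\Theta$ at maximum-norm distance at most $2\zeta$. Fix $z\in\Theta$ and
$i$ with $|r_i(z)|\ge\delta$. By symmetry, assume $i=1$ and $r_1(z)\ge\delta$. Let
$I=\Theta_2\cap[z_2-\zeta,z_2+\zeta]$. Let $\mathcal S$ be the set of points
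reachable from $\{z_1+\zeta/2\}\times I$ by finitely many $(\eta/2)$-moves,
possibly none. It is a countable union of compact sets.

The set $\mathcal S$ misses $\{z_1\}\times I$. Otherwise, a path of
$(\eta/2)$-moves leads from $(z_1+\zeta/2,q)$ to $(z_1,q')$, with $q,q'\in I$.
Append the horizontal move to $(z_1+\zeta/2,q')$. Now apply to all second
coordinates the nondecreasing map
\[
y\mapsto y-\operatorname{length}\big(Q\cap(-\infty,y]\big)\,,
\]
where $Q$ is the interval between $q$ and $q'$. This map sends $\Theta_2$ into
itself, identifies $q$ with $q'$, and displaces points by at most $2\zeta$. Each
move keeps its direction or collapses to a point. We obtain a closed path of
$\eta$-moves whose last move has reach at least $\delta-\eta/2\ge\delta/2$. This
contradicts the Claim.

Let $\pi$ be the coordinatewise projection of $\mathbb R^2$ onto $\Theta$, and let
$F=\mathbf 1_{\mathcal S}\circ\pi$. Let $\varphi$ be smooth, positive on
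$(-\zeta,\zeta)$ and zero elsewhere. Define
\[
W^z(\theta)=\iint F(x,y)\,\varphi(\theta_1-x)\,\varphi(\theta_2-y)\,dx\,dy\,.
\]
Let $\theta\in\Theta$ with $r_j(\theta)\ge-\gamma$. Then $r_j\circ\pi\ge-\eta/2$ on
the square of half-side $2\zeta$ centered at $\theta$. In this square, each segment
in the positive $j$-th direction projects to an $(\eta/2)$-move or to a point. So
$F$ is nondecreasing in that direction, and $\partial_jW^z(\theta)\ge0$. In the
same way, $r_j(\theta)\le\gamma$ gives $\partial_jW^z(\theta)\le0$. Thus $W^z$ has
the first two properties in \eqref{eq:W}.

For $|y-z_2|<\zeta$, the function $F(\cdot,y)$ is nondecreasing on
$[z_1-2\zeta,z_1+2\zeta]$. It jumps from $0$ to $1$ at some point
$x(y)\in[z_1,z_1+\zeta/2]$. Therefore
\[
\partial_1W^z(z)=\int\varphi(z_1-x(y))\,\varphi(z_2-y)\,dy>0\,.
\]
This inequality persists near $z$. The sets $\{|r_i|\ge\delta\}$ are compact, so a
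finite sum of such functions satisfies \eqref{eq:W}.

Finally, let $P=\sum_{n\ge1}\beta_nW_{1/n}$, where the $\beta_n>0$ decrease so fast
that the series converges uniformly with all its derivatives. Then $P$ satisfies
(ii).

\proofpart{C. Convergence for All Gains and Thresholds}

Given $\delta$, choose $\delta'>0$ such that $\max_i|r_i|\ge\delta'$ wherever
$\dist(\cdot,\mathcal E)\ge\delta/2$. Take $W=W_{\delta'}$ with its constant
$\gamma$, and put $\varepsilon=\mu\gamma/2$. This choice depends only on $\delta$
and the game.

Consider any $\varepsilon$-admissible trajectory. Where $\partial_iW\ne0$ we have
$|r_i|>\gamma$, and hence $|G_i|>2\varepsilon$. By \eqref{eq:adm} and
\eqref{eq:move}, P$i$ then moves toward her best response with speed at least
\[
K_i\,\mu\gamma\,\min\{1-\sigma_i,1/2\}\,.
\]
So $W(\hat\theta(t))$ is nondecreasing, and its derivative has a positive lower
bound while $\dist(\hat\theta,\mathcal E)\ge\delta/2$. Since $W$ is bounded, the
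total time spent at such distances is finite. The speed is bounded, so the
trajectory is $\delta$-convergent.

\proofpart{D. Persistent Oscillations}

Let $x<x'$ be an overshooting pair, and put $y=b_2(x)$ and $y'=b_2(x')$. Then
$y\ne y'$, so $\dist((x',y),\mathcal E)=2\delta$ for some $\delta>0$. For each
$\varepsilon>0$ we construct an exactly sampled trajectory that is not
$\delta$-convergent. It suffices to treat $\varepsilon<\mu|y-y'|/2$. In the
\emph{strict case} the gains and thresholds will not depend on $\varepsilon$. In
the remaining \emph{weak case} they will.

By \eqref{eq:sign}, $G_1(\cdot,y)>0$ to the left of $f(x)$, and $G_1(\cdot,y')<0$
to the right of $f(x')$. We can therefore choose $z,z'$, $g_0>0$ and
$0<\zeta<\min\{\delta,|y-y'|/4\}$ such that
\begin{equation}\label{eq:strips}
\begin{aligned}
G_1&\ge g_0&&\text{if }\theta_1\le z',\ |\theta_2-y|\le\zeta\,,\\
G_1&\le-g_0&&\text{if }\theta_1\ge z,\ |\theta_2-y'|\le\zeta\,.
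\end{aligned}
\end{equation}
In the strict case take $z=x$ and $z'=x'$. In the weak case take $x<z<z'<x'$, with
$z-x$, $x'-z'$ and $\zeta$ at most $\varepsilon/(3L)$. For a small $k>0$, set
\[
K_1=k\,,\quad K_2=1\,,\quad \nu=k^2\,,\quad \sigma_1=\sigma_2=1-\nu/\Gamma\,.
\]
The constants in $\mathcal O(\cdot)$ below do not depend on $k$. In the strict case
they do not depend on $\varepsilon$ either.

We use two sampling modes, each of which starts with a sample. A player
\emph{tracks} by sampling periodically, so fast that
$|h_i-G_i|\le\min\{\varepsilon,\nu/2\}$. To define the other mode, fix a finite
subset of $[-\nu,\nu]$ that contains $\pm\nu$ and has gaps at most $\varepsilon$. A
player \emph{rests} by tracking until $|G_i|\le\nu$, sampling at that instant, and
from then on sampling only when $G_i$ hits a point of this subset other than the
held value. From that instant on, $|h_i|\le\nu$.

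Both modes satisfy \eqref{eq:adm}. For a resting player who has stopped tracking,
the error is at most $\varepsilon$ when $|G_i|\le\nu$, and it equals
$|G_i|-\nu\le\sigma_i|G_i|$ otherwise. Since $G_i$ is Lipschitz in time, events do
not accumulate.

Call P2 \emph{satisfied} if $|G_2|\le\nu$ or $r_2=0$. In either case
$|r_2|\le\nu/\mu$. If she starts resting while satisfied, her speed stays at most
$\nu$. Indeed, if $r_2=0$ and $|G_2|>\nu$, she is saturated, and she remains so
until $|G_2|\le\nu$.

Suppose that $\hat\theta=(x,y)+\mathcal O(k)$ and that P2 is satisfied. This holds
initially if $\hat\theta(0)=(x,y)$. Two stages follow.

\emph{Stage 1.} P2 rests. P1 tracks until $\hat\theta_1=z'$, and then samples and
holds until $\hat\theta_1=x'$. While $|\hat\theta_2-y|\le\zeta$, her velocity is at
least $kg_0/2$ by \eqref{eq:strips}. She thus needs time $\mathcal O(1/k)$, during
which P2 drifts by $\mathcal O(\nu/k)=\mathcal O(k)$. So $|\hat\theta_2-y|\le\zeta$
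throughout. The final hold occurs only in the weak case, and its error is at most
$L(x'-z'+2\zeta)\le\varepsilon$. The stage ends within $\zeta$ of $(x',y)$, hence
at distance more than $\delta$ from $\mathcal E$.

\emph{Stage 2.} P1 rests, and P2 tracks until she is satisfied. Until then, $h_2$
has the sign of $G_2$ and
\begin{equation}\label{eq:G2}
\frac{d|G_2|}{dt}\le-\mu|h_2|+L\Big|\frac{d\hat\theta_1}{dt}\Big|\,,\qquad
\Big|\frac{d\hat\theta_1}{dt}\Big|\le k\Gamma\,.
\end{equation}

In the weak case we make one change. Initially $|G_2|>\varepsilon$, and if $|G_2|$
falls to $\varepsilon$, P2 samples and holds for the rest of the stage. Then
$|h_2|\ge\varepsilon/2$ throughout. For small $k$, $|G_2|$ decreases at a rate of
at least $\mu\varepsilon/4$. So the hold satisfies \eqref{eq:adm}, the stage lasts
$\mathcal O(1)$, and P1 moves by $\mathcal O(k)$.

In the strict case, $|h_2|\ge|G_2|/2$. By \eqref{eq:G2}, within time
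$\mathcal O(1)$ either P2 is satisfied or $|G_2|\le\mu\zeta/2$. At that moment
$\hat\theta_1=x'+\mathcal O(k)$ and $|r_2|\le\zeta/2$, so
$|\hat\theta_2-y'|\le\zeta$. By \eqref{eq:strips}, $G_1$ has changed sign during
the stage. Hence the resting player P1 now has speed at most $k\nu$. If P2 is not
yet satisfied, \eqref{eq:G2} gives $d|G_2|/dt\le-\mu\nu/4$. The stage then ends
within a further time $\mathcal O(1/\nu)$, in which P1 moves by $\mathcal O(k)$.

In both cases Stage 2 ends at $(x',y')+\mathcal O(k)$, with P2 satisfied. The
constant in this bound does not depend on the error at the start of Stage 1. The
mirror images of the two stages lead back to $(x,y)+\mathcal O(k)$, and the process
repeats forever. Each round takes at least a fixed positive time. The resulting
trajectory is exactly sampled, $\varepsilon$-admissible and not
$\delta$-convergent. \hfill$\square$

\medskip
The equivalence of (i) and (ii) used only the continuity of $b_1$ and $b_2$. By
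(ii), $b_i$ is the unique maximizer of $P$ in the $i$-th variable, so $P$ is a
best-response potential in the sense of \cite{Voor}. It need not be an ordinal
potential \cite{MS}, since it may rank actions on opposite sides of a best response
differently from $J_i$.

We now return to the model-free loop.

\begin{theorem}\label{thm:es}
Let Assumption~\ref{ass} hold, and fix $K_i>0$ and $\sigma_i\in[0,1)$. Suppose that
$\bar\sigma<\sigma^*$ or that the game has no Cournot cycle. For every $\delta>0$
there is $\varepsilon^*\in(0,1]$ with the following property. If
$0<\varepsilon\le\varepsilon^*$ and $a+1/(a\omega)$ is sufficiently small, then
from every $\hat\theta(0)\in\Theta$ the closed loop of Definition~\ref{def:trig} is
defined for all $t\ge0$, and
\begin{gather}
\limsup_{t\to\infty}\dist(\theta(t),\mathcal E)\le\delta\,,\label{eq:final}\\
t^i_{\kappa+1}-t^i_\kappa\ge\tau^*=\frac{\varepsilon}{2L(K_1+K_2)(\Gamma+1)}\,.
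\label{eq:dwell}
\end{gather}
If there is no Cournot cycle, $\varepsilon^*$ depends only on $\delta$ and the
game. The required bound on $a+1/(a\omega)$ may also depend on $\varepsilon$, the
gains and the thresholds.
\end{theorem}

\textit{Proof:} Choose $\beta\in(0,1/2]$ such that the thresholds
$(1+\beta)\sigma_i$ still satisfy the hypotheses, and put
$\chi=\beta\varepsilon/2$. With $U=(K_1+K_2)(\Gamma+1)$, take $a+1/(a\omega)$ so
small that the right-hand side of \eqref{eq:est} is at most $\chi/2$.

\proofpart{A. Avoidance of Zeno Behavior}

Consider an initial time interval on which
\begin{equation}\label{eq:boot}
|\hat G_i-G_i(\hat\theta)|\le\chi\,,\qquad i=1,2\,.
\end{equation}
On this interval $|h_i|\le\Gamma+1$. Between consecutive events of P$i$, $\hat G_i$
changes by at least $\varepsilon$, so $G_i$ changes by at least
$\varepsilon-2\chi\ge\varepsilon/2$. Since $|dG_i/dt|\le LU$, this gives
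\eqref{eq:dwell}. Moreover, \eqref{eq:est} shows that \eqref{eq:boot} holds there
with $\chi/2$ in place of $\chi$, as it does at $t=0$. Events cannot accumulate and
the estimation error is continuous. Hence the solution, together with
\eqref{eq:boot} and \eqref{eq:dwell}, extends to all $t\ge0$.

\proofpart{B. Convergence}

By Definition~\ref{def:trig} and \eqref{eq:boot},
\begin{align*}
|h_i-G_i|&\le\max\{\sigma_i|G_i|,\varepsilon\}+2\chi\\
&\le(1+\beta)\max\{\sigma_i|G_i|,\varepsilon\}\,.
\end{align*}
So $\hat\theta$ is $2\varepsilon^*$-admissible for the thresholds
$(1+\beta)\sigma_i$. By Theorem~\ref{thm:all} or Theorem~\ref{thm:iff}, it is
$(\delta/2)$-convergent when $\varepsilon^*$ is small. Since
$\|\theta-\hat\theta\|\le\sqrt2\,a$, \eqref{eq:final} follows for small $a$.
\hfill$\square$

\section{EXAMPLES}

\emph{Quadratic duopolies.} Take the payoffs of \cite{ROKB} on a rectangle with an
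equilibrium in its interior, and let $\rho=H_{12}H_{21}/(H_{11}H_{22})$. The map
$f$ is piecewise affine with slopes in $\{0,\rho\}$, and it has slope $\rho$ at the
equilibrium. An overshooting pair therefore exists exactly when $\rho\le-1$, and a
strict one exactly when $\rho<-1$. So all gains and thresholds work for $\rho>-1$.
For $\rho\le-1$, formula \eqref{eq:sstar} gives $\sigma^*=1/\sqrt{1+|\rho|}$. The
pricing game simulated in \cite{FKB,ROKB} has $\rho=1/4$. Any thresholds below one
can thus replace the values $0.85$ and $0.95$ used in \cite{ROKB}, whatever the
gains.

\emph{Nonmonotone reaction curves.} On $[0,1]^2$, let
\[
J_i=\alpha\,\theta_i\theta_j(1-\theta_j)-\tfrac12\theta_i^2\,,\qquad
j\ne i,\quad 0<\alpha\le4\,.
\]
The best responses are the logistic maps of Kopel's duopoly \cite{Kopel}, and $f$
is the second iterate of the logistic map. Cournot cycles correspond to logistic
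orbits of period four, which exist exactly for $\alpha>1+\sqrt6$ \cite{May}.

For $3<\alpha\le1+\sqrt6$, the game has four equilibria and hump-shaped reaction
curves, so it is neither monotone nor dominance solvable. It nevertheless has a
smooth potential, and all gains and thresholds work.

For $\alpha>1+\sqrt6$, the slope of $f$ at the asymmetric equilibria is
$4+2\alpha-\alpha^2<-1$. There is then a strict overshooting pair, and some tunings
admit oscillations for every offset. However, $\Phi_1=\alpha$, so
$\sigma^*\ge1/\sqrt{17}>0.24$. Thresholds up to $0.24$ therefore give global
practical convergence for all gains, even at $\alpha=4$, where best-response
iterations are chaotic.

\emph{Three players.} Theorem~\ref{thm:all} is specific to duopolies. For
$J_i=-\theta_i^2/2-3\theta_i\theta_{i-1}$, with indices modulo three, the matrix
$H$ has two eigenvalues with real part $1/2$. With equal gains, the unique
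equilibrium is unstable even without triggering.

\section{CONCLUSIONS}

For smooth, strongly concave duopolies with scalar actions in compact intervals,
event-triggered NES converges globally and practically below an explicit threshold
that is independent of the gains. All gains, thresholds and compatible event times
work, with uniform accuracy, precisely when there is no Cournot cycle, or
equivalently when the game has a smooth potential in the sense of
Theorem~\ref{thm:iff}. Both convergence results hold for a model-free loop with a
positive dwell time.

Some questions remain open. We do not claim that $\sigma^*$ is the largest safe
threshold in games with Cournot cycles. The oscillations in Theorem~\ref{thm:iff}
use events that may occur before the threshold is reached, so necessity is not
established for the narrower rule that fires exactly at the threshold. Finally, our
assumptions allow degenerate equilibria, and the only rate we prove is
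\eqref{eq:rate}.

\end{document}
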